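\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Closed-Form Stein Estimation on $\SO(N)$:\\Near-Full Efficiency at Every Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein estimators avoid the normalizing constant of the von Mises-Fisher distribution on $\SO(N)$, but how much accuracy they give up has remained unclear. We show that the loss can be made negligible in high dimension, at all concentrations simultaneously. Our estimator consists of one singular value decomposition and one $N\times N$ linear system, and it has no tuning parameter. For $n$ observations, its asymptotic Kullback-Leibler risk is at most $(1+C/\sqrt N)\,N^2/(2n)$, where $C$ is an absolute constant and $N^2/(2n)$ is the information bound attained by maximum likelihood. The result holds uniformly over the unbounded set of parameter matrices with nonnegative determinant, whose singular values may be zero, repeated or of widely different sizes. The proof uses an exact covariance formula for Stein residuals, coordinates in which the distribution is a weighted Gaussian on a convex body, and an exchange symmetry of pairs of random rotations.
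\end{abstract}

\section{Introduction (Problem Motivation and Literature Review)}

The von Mises-Fisher (vMF) family $p_F(X)\propto\exp\tr(F^\top X)$ is the basic model for random rotations \cite{downs,khatri}. Its normalizing constant is a special function of a matrix argument. The maximum likelihood estimator (MLE) is therefore computed numerically \cite{sei}, or replaced by expansions that are valid for very small or very large $F$ \cite{mardiajupp}.

Qu, Fan and Vemuri \cite{qfv} introduced a kernel Stein discrepancy (KSD) on Lie groups with the aim of removing this constant without sacrificing accuracy. They obtained a closed form for the minimum KSD estimator (MKSDE) of $F$ on $\SO(N)$, and proved consistency and asymptotic normality. Their experiments on $\SO(3)$ indicate that it stays accurate as $F$ varies. Their theorems do not compare it with the exact MLE, and this leaves the following question.

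\emph{Can a closed-form, normalization-free estimator on $\SO(N)$ be nearly as accurate as the MLE, whatever the concentration and however large the dimension?}

The difficulty is that a single matrix $F$ can contain several regimes. Some directions may be nearly uniform and others nearly Gaussian, on unrelated scales. When many singular values are of order $N$, neither approximation applies.

\subsection*{Our Contributions and Paper Organization}

We answer the question affirmatively on
\[
\mathcal F_N:=\{F\in\R^{N\times N}:\det F\ge0\}.
\]
These are exactly the products of a modal rotation and a positive semidefinite concentration matrix. We construct a hybrid MKSDE $\hat F_n$, computable in $O(nN^3)$ operations, such that for all $N\geq3$ and $t>0$,
\begin{equation}\label{headline}
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_N}\ \E_F\min\{2n\KL(p_F\Vert p_{\hat F_n}),t\}\ \le\ N^2+CN^{3/2}.
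\end{equation}
No estimator achieves less than $N^2$ as $t\to\infty$. The relative price of avoiding the normalizing constant is thus bounded by an absolute constant in every dimension, and it tends to zero as $N$ grows. The supremum in \eqref{headline} is inside the limit, so $F$ may diverge, or approach a matrix with repeated singular values, at any rate in $n$.

\paragraph{Organization} Section \ref{background} fixes notation and reviews existing guarantees. Section \ref{stein} introduces a family of Stein equations and compares the information they carry with the Fisher information. Section \ref{estimator} contains the estimator and the main theorem, and section \ref{conclusion} concludes. The longer proofs are in the appendix.

\section{Background}\label{background}

Throughout, $N\ge3$ and $\langle A,B\rangle=\tr(A^\top B)$. The Euclidean and Frobenius norms are written $|\cdot|$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

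\subsection{The vMF family on \texorpdfstring{$\SO(N)$}{SO(N)}}

The density with respect to Haar measure is $p_F(X)=e^{\langle F,X\rangle}/Z(F)$. Let $M(F)$ be the mean of $X$. Let $\I(F)$ be its covariance operator on $\R^{N\times N}$, which is also the Fisher information.

Every $F$ has a \emph{signed singular value decomposition} $F=U\diag(s)V^\top$, with $U,V\in\SO(N)$ and $s_1\ge\dots\ge s_{N-1}\ge|s_N|$. If $X\sim p_F$, then $U^\top XV\sim p_{\diag(s)}$. The condition $F\in\mathcal F_N$ means
\begin{equation}\label{cone}
s_1\ge\dots\ge s_N\ge0 .
\end{equation}
The law $p_{\diag(s)}$ is invariant under transposition and under conjugation by diagonal sign matrices. In particular its mean is a diagonal matrix $\diag(m)$.

\subsection{Stein's identity}

On $\SO(N)$ the Stein operator of \cite{qfv} sends a vector field $f$ to $\mathcal A_pf=\operatorname{div}(pf)/p$. Let $D$ be a field of the form $X\mapsto\Omega X+X\Omega'$ with $\Omega,\Omega'$ skew-symmetric. Its flow preserves Haar measure. Hence, for smooth functions $g$ and $h$,
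\begin{equation}\label{ibp}
\mathcal A_p(gD)=Dg+gD\log p,\qquad \E_p[h\,\mathcal A_p(gD)]=-\E_p[g\,Dh].
\end{equation}

\subsection{Normalization-free estimators and existing guarantees}

Score matching is due to Hyv\"arinen \cite{hyvarinen}, and minimum KSD estimation to Barp et al.\ \cite{barp}. Versions for directional and manifold-valued data appear in \cite{mkl,fgs,qfv,qv}, with limit theory for a fixed model and parameter. Nagai and Yano \cite{ny1,ny2} characterize when estimators of this kind are exactly efficient. Koehler, Heckett and Risteski \cite{khr} bound the asymptotic variance of score matching through Poincar\'e constants, with factors that grow with the size of the parameter. We know of no earlier efficiency bound for a closed-form estimator on $\SO(N)$ that is uniform in $F$ and $N$.

The outline of our estimator is not new. The MLE has the same singular vectors as the sample mean \cite{khatri,sei}. Mardia, Kent and Laha \cite{mkl} proposed \emph{hybrid} estimators, which take the orientation from sample moments and the concentration from a normalization-free criterion. We follow their plan with a different criterion. Our contribution is the guarantee \eqref{headline}.

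\section{Stein equations on \texorpdfstring{$\SO(N)$}{SO(N)}}\label{stein}

In this section $X\sim p=p_{\diag(s)}$. We write
\[
S=\tfrac12(X+X^\top),\qquad K=\tfrac12(X-X^\top),\qquad x=(X_{11},\dots,X_{NN})^\top,\qquad \Sigma=\Cov(x).
\]
The letter $\alpha$ denotes both a pair $\{i,j\}$, $i<j$, and the vector $e_i+e_j$. We put
\[
E_\alpha=E_{ij}=e_ie_j^\top-e_je_i^\top,\qquad K_\alpha=K_{ij},\qquad v_\alpha=\E K_\alpha^2>0 .
\]

\subsection{Stein residuals and their covariance}

Let $D_\alpha$ be the field $X\mapsto\frac12(E_\alpha X+XE_\alpha)$. Direct differentiation gives
\begin{equation}\label{rules}
D_\alpha\log p=-(\alpha^\top s)K_\alpha,\qquad D_\alpha K=\tfrac12(E_\alpha S+SE_\alpha),\qquad D_\alpha S=\tfrac12(E_\alpha K+KE_\alpha).
\end{equation}
In particular $D_\alpha K_\alpha=\frac12\alpha^\top x$ and $D_\alpha x=-K_\alpha\alpha$. Define the \emph{Stein residuals}
\[
\zeta_\alpha:=-\mathcal A_p(K_\alpha D_\alpha)=(\alpha^\top s)K_\alpha^2-\tfrac12\alpha^\top x .
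\]
They have mean zero. For every $s\in\R^N$ this gives the equations
\begin{equation}\label{plus}
(s_i+s_j)\,v_{ij}=\tfrac12(m_i+m_j),\qquad i<j .
\end{equation}
Although the residuals involve $s$, their covariance is bounded independently of $s$ and $N$.

\begin{theorem}[Covariance of the residuals]\label{cov}
For every $s\in\R^N$, the vector $\zeta=(\zeta_\alpha)_\alpha$ satisfies $\Cov(\zeta)\preceq2I$.
\end{theorem}

\begin{proof}
By \eqref{ibp}, $\E[\zeta_\alpha h]=\E[K_\alpha D_\alpha h]$ and $\E[(\beta^\top s)K_\beta h]=\E[D_\beta h]$. Applying these in turn eliminates $s$:
\[
\E[\zeta_\alpha\zeta_\beta]=\E\big[2(D_\beta K_\alpha)(D_\alpha K_\beta)+K_\alpha(2D_\beta D_\alpha K_\beta-D_\alpha D_\beta K_\beta)\big].
\]
This vanishes if the pairs are disjoint. If $\alpha=\beta$, it equals $\frac12\E(\alpha^\top x)^2-v_\alpha$.

The field $K_{ij}D_{ij}$ does not depend on the order of $i$ and $j$, so the remaining case is $\alpha=(i,j)$, $\beta=(i,l)$. There \eqref{rules} gives
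\[
D_\alpha K_\beta=D_\beta K_\alpha=\tfrac12S_{jl},\qquad D_\beta D_\alpha K_\beta=-\tfrac14K_{ij},\qquad D_\alpha D_\beta K_\beta=-\tfrac12K_{ij},
\]
so $\E[\zeta_\alpha\zeta_\beta]=\frac12\E S_{jl}^2$. The absolute sum of row $\{i,j\}$ of $\Cov(\zeta)$ is therefore at most $\sum_{l=1}^N\E(S_{il}^2+S_{jl}^2)$. This is at most $2$, because $\Vert S\Vert_\op\le1$.
\end{proof}

We record three more identities. Taking $h=\alpha^\top x$ in the proof above gives
\begin{equation}\label{plus2}
\E(\alpha^\top x)^2=2(\alpha^\top s)\E[K_\alpha^2\,\alpha^\top x]+4v_\alpha .
\end{equation}
The field $X\mapsto\frac12(E_{ij}X-XE_{ij})$ sends $\log p$ to $(s_i-s_j)S_{ij}$, sends $S_{ij}$ to $\frac12(x_j-x_i)$, and sends $x_i-x_j$ to $2S_{ij}$. Using \eqref{ibp} with $g=S_{ij}$, and with $h=1$ or $h=x_i-x_j$, we obtain
\begin{align}
(s_i-s_j)\E S_{ij}^2&=\tfrac12(m_i-m_j),\label{minus}\\
\E(x_i-x_j)^2&=2(s_i-s_j)\E[S_{ij}^2(x_i-x_j)]+4\E S_{ij}^2.\label{minus2}
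\end{align}

\subsection{Half-angle coordinates}

Almost every $X$ equals $e^\Theta$ for a unique skew-symmetric $\Theta$ with $\Vert\Theta\Vert_\op<\pi$. Put $L=\sinh(\Theta/2)$. This is a bijection onto the convex set
\[
\mathcal B=\{L:L^\top=-L,\ \Vert L\Vert_\op<1\}.
\]
With $\im=\sqrt{-1}$, a skew-symmetric $L$ belongs to $\mathcal B$ exactly when the Hermitian matrix $I+\im L$ is positive definite. For $N=3$, $L$ is the vector part of the unit quaternion, and the next theorem is Prentice's correspondence with the Bingham distribution \cite{prentice}.

\begin{theorem}[Half-angle representation]\label{half}
We have $x=\mathbf 1-2\sum_\alpha L_\alpha^2\,\alpha$. The Lebesgue density of $L$ on $\mathcal B$ is proportional to
\[
\varpi(L)\exp\Big(-2\sum_\alpha(\alpha^\top s)L_\alpha^2\Big),\qquad\varpi(L):=\det(I+\im L)^{-1/2}\ge1 .
\]
\end{theorem}

\begin{proof}
The first claim is the diagonal of the identity $S=\cosh\Theta=I+2L^2$. It also gives the exponential factor, so it remains to treat Haar measure.

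Let $\theta_a\in(0,\pi)$ be the rotation angles of $X$, and put $\sigma_a=\sin(\theta_a/2)$. Let $\epsilon=1$ for odd $N$ and $\epsilon=0$ for even $N$. By Weyl's integration formulas \cite[\S3.14]{dk}, Haar measure on $\SO(N)$ and Lebesgue measure on skew-symmetric matrices have radial parts proportional to
\[
\prod_{a<b}(\cos\theta_a-\cos\theta_b)^2\prod_a\sigma_a^{2\epsilon}\,d\theta
\qquad\text{and}\qquad
\prod_{a<b}(\sigma_a^2-\sigma_b^2)^2\prod_a\sigma_a^{2\epsilon}\,d\sigma .
\]
Both measures are invariant under conjugation by $\mathrm O(N)$, which commutes with $X\mapsto L$. Since $\cos\theta_a=1-2\sigma_a^2$, their ratio is proportional to $\prod_a(1-\sigma_a^2)^{-1/2}=\varpi(L)$.
\end{proof}

\subsection{Comparison with the Fisher information}

The least squares problem for $s$ defined by \eqref{plus} has normal matrix
\[
B:=\sum_\alpha v_\alpha^2\,\alpha\alpha^\top ,
\]
which is invertible because $N\ge3$. If the singular vectors were known, theorem \ref{cov} would bound the asymptotic covariance of the least squares solution by $2B^{-1}$. The Fisher information for $s$ is $\Sigma$, so the quantity to control is $\tr(B^{-1}\Sigma)$.

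\begin{theorem}[Information comparison]\label{info}
For every $s$ satisfying \eqref{cone}, $\ \tr(B^{-1}\Sigma)\lesssim N^{3/2}$. If moreover $\sum_is_i^{-1}\le1/12$, then $\tr(B^{-1}\Sigma)\lesssim N\log^3N$.
\end{theorem}

\begin{proof}
See \S\ref{proof-info}.
\end{proof}

\section{Hybrid minimum kernel Stein discrepancy estimator}\label{estimator}

\subsection{Closed form}

\begin{algorithm}[H]
\caption{Hybrid MKSDE for the vMF family.}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} independent observations $X_1,\dots,X_n\in\SO(N)$ with sample mean $\bar X$.
\STATE 1. Compute a signed singular value decomposition $\bar X=\hat U\diag(\hat m)\hat V^\top$.
\STATE 2. For each pair $\alpha$, compute $\hat v_\alpha=n^{-1}\sum_{k}K_\alpha(\hat U^\top X_k\hat V)^2$.
\STATE 3. Compute $\hat s=\big(\sum_\alpha\hat v_\alpha^2\alpha\alpha^\top\big)^{-1}\sum_\alpha\frac12\hat v_\alpha(\alpha^\top\hat m)\,\alpha$.
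\STATE \textbf{Output:} $\hat F_n=\hat U\diag(\hat s)\hat V^\top$.
\end{algorithmic}
\end{algorithm}

For definiteness, we take the lexicographically smallest admissible pair $(\hat U,\hat V)$ in step 1, and set $\hat s=0$ if the matrix in step 3 is singular. Step 3 minimizes
\[
\sum_\alpha\big(\hat v_\alpha\,\alpha^\top s-\tfrac12\alpha^\top\hat m\big)^2
\]
over $s$. This is the squared KSD between $p_{\diag(s)}$ and the rotated sample, for the finite-rank matrix-valued kernel whose features are the fields $K_\alpha D_\alpha$. The total cost is $O(nN^3)$. For comparison, the closed form in \cite{qfv} sums over all $n^2$ pairs of observations and solves a system of order $N^2$.

\subsection{Asymptotic properties}

As is customary in asymptotic minimax theory, we truncate the loss and remove the truncation after letting $n\to\infty$.

\begin{theorem}[Uniform near-efficiency]\label{main}
There is an absolute constant $C$ such that, for every $N\ge3$ and $t>0$, the estimator of algorithm \ref{algo} satisfies
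\[
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_N}\E_F\min\{2n\KL(p_F\Vert p_{\hat F_n}),t\}\le N^2+CN^{3/2}.
\]
\end{theorem}

\begin{proof}
See \S\ref{proof-main}.
\end{proof}

For a sequence of estimators, let $\mathcal R$ denote the supremum over $t$ of the left side above.

\begin{corollary}
The hybrid MKSDE is asymptotically minimax on $\mathcal F_N$ up to the factor $1+C/\sqrt N$. That is, $\mathcal R(\hat F)\le(1+C/\sqrt N)\,\mathcal R(\tilde F)$ for every sequence of estimators $\tilde F$, including those that use the normalizing constant.
\end{corollary}

\begin{proof}
The model is a regular exponential family with $N^2$ parameters. Locally, $2\KL$ is the quadratic form of the Fisher information. The local asymptotic minimax theorem \cite[\S8.7]{vdv}, applied at an interior point of $\mathcal F_N$, gives $\mathcal R(\tilde F)\ge\E\chi^2_{N^2}=N^2$.
\end{proof}

\section{Conclusions}\label{conclusion}

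For the vMF family on $\SO(N)$, a closed-form estimator that never evaluates the normalizing constant comes within a factor $1+O(N^{-1/2})$ of the optimal asymptotic risk, uniformly in the concentration matrix.

The result has three limitations. We prove no efficiency bound when $\det F<0$. The limit in $n$ is uniform in $F$, but it is taken at fixed $N$ and we give no explicit sample size. Finally, we have not optimized $C$, so for small $N$ the theorem says only that the loss of efficiency is bounded. The second part of theorem \ref{info} suggests that $N^{3/2}$ could be lowered to nearly $N$.

\appendix[Proof of theorems]

\subsection{Proof of theorem \ref{info}}\label{proof-info}

\begin{theorem*}[Information comparison]
Under \eqref{cone}, $\tr(B^{-1}\Sigma)\lesssim N^{3/2}$. If also $\sum_is_i^{-1}\le1/12$, then $\tr(B^{-1}\Sigma)\lesssim N\log^3N$.
\end{theorem*}

We assume \eqref{cone} throughout this subsection and establish five lemmas. The first three bound the fluctuations of $x$, and the last two bound $B$ from below. For a random vector $z$ we write $\Var(z)=\E|z-\E z|^2$. Put
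\[
g_\alpha=\sqrt{2\alpha^\top s}\,L_\alpha,
\]
so that the density in theorem \ref{half} is proportional to $\varpi e^{-|g|^2}$.

\begin{lemma}\label{rows}
We have $\E g_\alpha^2\le2$, $\ \E\cosh(g_\alpha/2)\le2$, $\ \E e^{|g|^2/N^2}\le2$ and $\ \E\log\varpi\le N(1+\log N)$.
\end{lemma}

\begin{proof}
Fix $i$. Condition on the matrix $L'$ obtained by deleting row and column $i$, and let $\ell=(L_{ji})_{j\ne i}$. Put $G=(I+L'^2)^{-1}$, $u=G^{1/2}\ell$ and $u_0=\sqrt{1-|u|^2}$. The Schur complement of $I+\im L'$ in $I+\im L$ is
\[
1-\ell^\top(I+\im L')^{-1}\ell=1-\ell^\top G\ell=u_0^2 .
\]
Hence $u$ has conditional density proportional to $u_0^{-1}e^{-u^\top\Lambda u}$ on the unit ball, where
\[
\Lambda=G^{-1/2}TG^{-1/2}\succeq0,\qquad T=\diag\big(2(s_i+s_j)\big)_{j\ne i}.
\]
Equivalently, $(u_0,u)$ has the uniform law on a hemisphere of $S^{N-1}$, tilted by $e^{-u^\top\Lambda u}$.

Let $u_a$, $1\le a\le N-1$, be the coordinates of $u$ in an eigenbasis of $\Lambda$, with eigenvalues $\kappa_a$. Given the other coordinates, we can write $u_a=r\sin\phi$ with $r$ fixed. The angle $\phi\in(-\frac\pi2,\frac\pi2)$ has density proportional to $e^{-z\sin^2\phi}$, where $z=\kappa_ar^2$. On this interval $\sin^2(\phi/2)\le\frac12\sin^2\phi$, so
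\[
\int e^{-z\sin^2\phi}\,d\phi\ \ge\ \frac12\int e^{-z\sin^2(\phi/2)}\,d\phi\ \ge\ \frac12\int e^{-\frac z2\sin^2\phi}\,d\phi .
\]
It follows that
\begin{equation}\label{expmom}
\E e^{\kappa_au_a^2/2}\le2 .
\end{equation}
In particular $\E\kappa_au_a^2\le2$ and $\E(\kappa_au_a^2)^q\le2^{q+1}q!$ for integers $q\geq1$.

By the polar decomposition of $T^{1/2}G^{-1/2}$, each $g_{ij}$ has the form $\sum_ac_a\sqrt{\kappa_a}\,u_a$, where $\sum_ac_a^2=1$ and the $c_a$ depend only on $L'$. Given their absolute values, the $u_a$ have independent uniform signs. Thus $\E g_{ij}^2\le2$. The inequalities of Khintchine and Jensen give
\[
\E g_{ij}^{2q}\le\frac{(2q)!}{2^qq!}\cdot2^{q+1}q!=2\,(2q)!,
\]
which proves the second claim. Summing $u^\top\Lambda u$ over $i$ expresses $2|g|^2$ as a sum of $N(N-1)$ terms that satisfy \eqref{expmom}. The third claim follows by convexity.

For the last claim, Hadamard's inequality gives
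\[
\varpi^2\le\prod_i[(I+\im L)^{-1}]_{ii}=\prod_iu_{0,i}^{-2},
\]
where $u_{0,i}$ is the variable $u_0$ belonging to row $i$. Given $u/|u|$, the tilt is a nonincreasing function of $|u|$. So $\E[-\log u_0]$ is at most its value under the uniform law. Under that law $u_0$ has density at most $\sqrt N$, and the value is at most $1+\log N$.
\end{proof}

Let $\mu$ be the law of $L$. Let $\nu$ be the probability measure on $\mathcal B$ with density proportional to $e^{-|g|^2}$. Both terms on the left of the identity
\begin{equation}\label{entropy}
\KL(\mu\Vert\nu)+\log\E_\nu\varpi=\E\log\varpi\le N(1+\log N)
\end{equation}
are nonnegative. Thus $\mu$, which lives in dimension of order $N^2$, is within relative entropy $O(N\log N)$ of a log-concave measure.

\begin{lemma}\label{conc}
If $b_\alpha\in\R^N$ and $\sum_\alpha b_\alpha b_\alpha^\top\preceq I$, then $\Var\big(\sum_\alpha g_\alpha^2b_\alpha\big)\lesssim N\log^3N$.
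\end{lemma}

\begin{proof}
Discard the coordinates of $g$ with $\alpha^\top s=0$, which vanish. By Pr\'ekopa's theorem, the law $\nu'$ of $g$ under $\nu$ has density $e^{-|g|^2}$ times a log-concave function. Such a law satisfies the Poincar\'e inequality $\Var_{\nu'}f\le\frac12\E_{\nu'}|\nabla f|^2$ \cite{bl}. It also satisfies the transport inequality $W_2^2(\cdot,\nu')\le\KL(\cdot\Vert\nu')$ \cite{cordero}.

The linear map $(c_\alpha)\mapsto\sum_\alpha c_\alpha b_\alpha$ has norm at most one. Therefore
\[
\Phi(g):=\sum_\alpha\min(g_\alpha^2,\tau^2)\,b_\alpha
\]
is a $2\tau$-Lipschitz map into $\R^N$. The Poincar\'e inequality gives $\Var_\nu(\Phi)\le2\tau^2N$. An optimal coupling of the two laws of $g$, together with \eqref{entropy}, then gives
\[
\Var_\mu(\Phi)\le2\Var_\nu(\Phi)+8\tau^2\KL(\mu\Vert\nu)\lesssim\tau^2N\log N .
\]
The part removed by the truncation has second moment at most $\sum_\alpha\E[g_\alpha^4;|g_\alpha|>\tau]$. By lemma \ref{rows} this is $\lesssim N^2e^{-\tau/4}$. Take $\tau=8\log N$.
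\end{proof}

Lemma \ref{conc} says nothing about $L_\alpha$ when $\alpha^\top s$ is small. For those coordinates we exchange invariant planes between two independent rotations. The idea is modeled on the exchange of alternating cycles between two matchings \cite{js}.

\begin{lemma}\label{trace}
We have $\Var\langle A,X\rangle\le4|A|^2$ for every matrix $A$, and $\tr\Sigma\le16\sqrt N$.
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$. Almost surely $R=X^\top X'$ is a product of rotations $R_a$ in mutually orthogonal planes, with distinct angles in $(0,\pi)$. Label them by increasing angle. Then
\[
X'-X=\sum_aZ_a,\qquad Z_a=X(R_a-I).
\]
The $Z_a$ are mutually orthogonal and $|Z_a|^2\le8$.

Consider the map $(X,X')\mapsto(XR_a,X'R_a^{-1})$, which sends $(X,R)$ to $(XR_a,RR_a^{-2})$. The map $R\mapsto RR_a^{-2}$ preserves each $\mathrm O(N)$-conjugacy class and commutes with conjugation. It therefore preserves Haar measure. For fixed $R$, so does $X\mapsto XR_a$. Moreover $R_a+RR_a^{-1}=I+R$, so $X+X'$ is unchanged. The joint density depends only on $X+X'$, and hence the map preserves the law of $(X,X')$.

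This map changes the sign of $Z_a$ and fixes every other $Z_b$. Consequently the variables $\langle A,Z_a\rangle$ are orthogonal in $L^2$, and
\[
2\Var\langle A,X\rangle=\E\sum_a\langle A,Z_a\rangle^2\le8|A|^2 .
\]

For the trace, \eqref{minus} shows that $m_1\ge\dots\ge m_N$. For $i<j$, equations \eqref{minus} and \eqref{minus2} give
\[
\E(x_i-x_j)^2\le2(m_i-m_j)+4\E S_{ij}^2 .
\]
Partition $\{1,\dots,N\}$ into intervals $Q$ of length between $b$ and $2b$, where $b=\lfloor\sqrt N\rfloor$. Since $\sum_{i<j\in Q}S_{ij}^2\le|Q|/2$,
\[
\sum_{i\in Q}\Var x_i=\frac1{|Q|}\Big[\Var\sum_{i\in Q}x_i+\sum_{i<j\in Q}\Var(x_i-x_j)\Big]\le6+2b\big(\max_Qm_i-\min_Qm_i\big).
\]
Summing over $Q$ gives $\tr\Sigma\le6N/b+4b\le16\sqrt N$.
\end{proof}

We now locate the boundary between small and large singular values. Let $\lambda\ge0$ be the least number with $\sum_l(\lambda+s_l)^{-1}\le1/12$, and put
\[
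w_l=(\lambda+s_l)^{-1},\qquad J=\{i:s_i<\lambda\}.
\]
We always have $\lambda\le12N$. If $J\neq\emptyset$, then $\sum_lw_l=1/12$ and every $w_l\le1/\lambda$. In that case $w_i>1/(2\lambda)$ for $i\in J$, so $\lambda\ge6$.

\begin{lemma}\label{lower}
If $\alpha\not\subset J$, then $\alpha^\top s>0$ and $v_\alpha\ge1/(4\alpha^\top s)$. For every pair, $v_{ij}\gtrsim\min(w_i,w_j)$.
\end{lemma}

\begin{proof}
The functions $X_{ii}$ and $X_{ii}X_{jj}-X_{ij}X_{ji}$ are diagonal matrix coefficients of orthogonal representations, so they are positive definite functions on the group. Because all $s_l\ge0$, their products with $\exp\sum_ls_lX_{ll}$ are also positive definite, and thus have nonnegative Haar integrals. Hence
\begin{equation}\label{positive}
m_i\ge0,\qquad\E[X_{ii}X_{jj}-X_{ij}X_{ji}]\ge0 .
\end{equation}

Let $i<j$, and suppose first that $i\notin J$. Then $s_i\geq\lambda$ and $s_i>0$. By theorem \ref{half} and lemma \ref{rows},
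\[
1-m_i\le2\sum_{l\ne i}(s_i+s_l)^{-1}\le2\sum_lw_l\le\tfrac16 .
\]
Now \eqref{plus} and \eqref{positive} give $v_{ij}\ge1/(4(s_i+s_j))\ge w_i/8$.

It remains to prove $v_{ij}\gtrsim1/\lambda$ for $i,j\in J$. If $s_l\ge2\lambda$, then \eqref{plus}, \eqref{minus} and \eqref{positive} give
\[
\E X_{il}^2\le2\E K_{il}^2+2\E S_{il}^2\le4/s_l\le6w_l .
\]
These columns therefore carry at most half of the expected squared length of row $i$. Put $Q=\{l:s_l<2\lambda\}\setminus\{i,j\}$, and note that $|Q|\le\lambda/4$. One of the following two cases holds.

\emph{Case 1: $\E(X_{ii}^2+X_{ij}^2)\ge1/4$.} We have
\[
(x_i+x_j)^2+4K_{ij}^2=X_{ii}^2+X_{jj}^2+X_{ij}^2+X_{ji}^2+2(X_{ii}X_{jj}-X_{ij}X_{ji}).
\]
By \eqref{positive}, the expectation is at least $1/4$. By \eqref{plus2}, it is at most $(8\lambda+8)v_{ij}$. So $v_{ij}\gtrsim1/\lambda$.

\emph{Case 2: $\sum_{l\in Q}\E X_{il}^2\ge1/4$.} Consider the field $f(X)=X\sum_{l\in Q}X_{il}E_{lj}$, which satisfies $\Vert f(X)\Vert_\op\le1$. Write $\partial_f$ for differentiation along $f$, and let $P$ be the coordinate projection onto $Q$. Then
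\[
h:=\mathcal A_pf=-|Q|X_{ij}+s_j(XPX^\top)_{ij}-(XP\diag(s)X)_{ij}.
\]
The product rule gives $|\partial_fh|\le|Q|+2\lambda+4\lambda\le7\lambda$. By \eqref{ibp}, $\E h^2=-\E\,\partial_fh\le7\lambda$. Also $2\partial_fK_{ij}=\sum_{l\in Q}X_{il}^2$. Therefore
\[
\tfrac14\le-2\E[hK_{ij}]\le2\sqrt{7\lambda v_{ij}},
\]
and again $v_{ij}\gtrsim1/\lambda$.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the span of the vectors $\alpha\subset J$, and put $\eta=\sum_lw_l^2$.

\begin{lemma}\label{graph}
If $|J|\ge2$, then $\eta\ge1/(144N)$, and $\eta|\Pi H|^2\lesssim H^\top BH$ for all $H\in\R^N$.
\end{lemma}

\begin{proof}
The first claim is the Cauchy-Schwarz inequality. For the second, lemma \ref{lower} allows us to replace $H^\top BH$ by
\[
\mathcal E=\sum_{i<l}\min(w_i,w_l)^2(H_i+H_l)^2 .
\]
On $\R^J$ we have $\sum_{\alpha\subset J}\alpha\alpha^\top=(|J|-2)I+\mathbf 1\mathbf 1^\top\succeq\Pi$. Hence $\mathcal E\ge|\Pi H|^2/(4\lambda^2)$, which suffices if $\eta<4/\lambda^2$.

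Otherwise $\pi_l=w_l^2/\eta$ is a probability vector with entries at most $1/4$. Put $\bar H=\sum_l\pi_lH_l$ and
\[
r_i=\sum_{l\ne i}\pi_l(H_i+H_l)=(1-2\pi_i)H_i+\bar H .
\]
Then $r_i^2\le\sum_{l\ne i}\pi_l(H_i+H_l)^2$. For $i\in J$ we have $w_l\le2\min(w_i,w_l)$, and so
\[
\eta\sum_{i\in J}r_i^2\le8\mathcal E .
\]
To bound $\bar H$, observe that
\[
\sum_i\frac{\pi_ir_i}{1-2\pi_i}=\bar H\Big(1+\sum_i\frac{\pi_i}{1-2\pi_i}\Big).
\]
This gives $\bar H^2\le\sum_i\pi_ir_i^2\le2\mathcal E/(\eta\lambda)^2$. Since $\eta\ge|J|/(4\lambda^2)$, we obtain $\eta|J|\bar H^2\le8\mathcal E$. Finally $|H_i|\le2(|r_i|+|\bar H|)$, so $\eta\sum_{i\in J}H_i^2\le128\,\mathcal E$.
\end{proof}

The theorem follows by splitting $x$ along $J$.

\begin{proof}
By theorem \ref{half}, $x=\mathbf 1-y-z$, where
\[
y=\sum_{\alpha\not\subset J}\frac{g_\alpha^2}{\alpha^\top s}\,\alpha,\qquad z=2\sum_{\alpha\subset J}L_\alpha^2\,\alpha .
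\]
Lemma \ref{lower} gives $\sum_{\alpha\not\subset J}(\alpha^\top s)^{-2}\alpha\alpha^\top\preceq16B$. By lemma \ref{conc},
\[
\Var(B^{-1/2}y)\lesssim N\log^3N .
\]
Since $\tr(B^{-1}\Sigma)=\Var(B^{-1/2}x)$, this finishes the proof when $|J|\le1$. That case includes $\sum_is_i^{-1}\le1/12$, for which $\lambda=0$.

Suppose $|J|\ge2$. The vector $z$ lies in the range of $\Pi$, so $z=\Pi(\mathbf 1-x-y)$. By duality, lemma \ref{graph} gives
\[
\Var(B^{-1/2}z)\lesssim\eta^{-1}\Var(z)\le2\eta^{-1}\tr\Sigma+2\Var(\eta^{-1/2}\Pi y).
\]
The first term is $\lesssim N^{3/2}$ by lemmas \ref{trace} and \ref{graph}.

Only pairs $\alpha=\{i,l\}$ with $i\in J$ and $l\notin J$ contribute to $\Pi y$. For these, $\Pi\alpha=\Pi e_i$ and $(\alpha^\top s)^{-1}\le2w_l$. Hence
\[
\sum_{\alpha\not\subset J}(\alpha^\top s)^{-2}\,\Pi\alpha\alpha^\top\Pi\preceq4\eta I .
\]
By lemma \ref{conc}, the second term is $\lesssim N\log^3N\lesssim N^{3/2}$.
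\end{proof}

\subsection{Proof of theorem \ref{main}}\label{proof-main}

\begin{theorem*}[Uniform near-efficiency]
Let $b_N$ be the supremum of $\tr(B^{-1}\Sigma)$ over \eqref{cone}. For every $t>0$,
\[
\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_N}\E_F\min\{2n\KL(p_F\Vert p_{\hat F_n}),t\}\le N^2+2b_N .
\]
\end{theorem*}

Since $b_N\lesssim N^{3/2}$ by theorem \ref{info}, this implies theorem \ref{main}. In this subsection $N$ is fixed, and constants may depend on it. Uniformity in $F$ comes from the following lemma.

\begin{lemma}\label{moments}
For $F\in\mathcal F_N$ the operator $\I(F)$ is invertible. There are $c_N,C_N>0$, independent of $F$, such that $Y=\I(F)^{-1/2}(X-M(F))$ satisfies $\E e^{c_N|Y|}\le C_N$.
\end{lemma}

\begin{proof}
We may take $F=\diag(s)$. By the symmetries of $p_{\diag(s)}$, the $K_\alpha$ are centered and uncorrelated with each other and with $S$. It suffices to bound an exponential moment of $K_\alpha/\sqrt{v_\alpha}$, and of each standardized linear function of $S$.

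Identity \eqref{ibp} with $g=K_\alpha^{2q-1}$ and $h=1$ gives $(\alpha^\top s)\E K_\alpha^{2q}\le(2q-1)\E K_\alpha^{2q-2}$. So the even moments of $\sqrt{\alpha^\top s}\,K_\alpha$ are at most those of a standard normal variable. We also have $|K_\alpha|\le1$. Lemma \ref{lower} and $\lambda\le12N$ give $v_\alpha\ge c_N/(1+\alpha^\top s)$. This settles the case of $K_\alpha$.

A linear function of $S=I+2L^2$ is a quadratic polynomial in $\gamma_\alpha=\sqrt{1+\alpha^\top s}\,L_\alpha$. On $\mathcal B$,
\[
2|\gamma|^2-N\le|g|^2\le2|\gamma|^2 ,
\]
and $|\gamma|<1$ implies $L\in\mathcal B$. Hence the density of $\gamma$ under $\nu$ is at least $c_N$ on the unit ball. The same holds under $\mu$, because $d\mu/d\nu\ge1/\E_\nu\varpi$ and \eqref{entropy} bounds $\E_\nu\varpi$.

The standard deviation of a quadratic polynomial in $\gamma$ is therefore at least $c_N$ times the norm of its nonconstant coefficients. After standardization, the polynomial is bounded by $C_N(1+|\gamma|^2)$. The third bound of lemma \ref{rows} completes the proof.
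\end{proof}

We turn to the theorem. The singular vectors of $\bar X$ need not converge, so we compare $\hat F_n$ with the MLE in their common random frame.

\begin{proof}
Let $F_n\in\mathcal F_N$ be an arbitrary sequence of true parameters. We may pass to subsequences freely. The symbols $s,m,v_\alpha,B,\Sigma$ refer to the singular values of $F_n$. Let $\I_n=\I(F_n)$, let $Y$ be as in lemma \ref{moments}, and put
\[
\psi_n(h)=\log\E_{F_n}e^{\langle h,Y\rangle},\qquad F_n(h)=F_n+\I_n^{-1/2}h .
\]
We have $\nabla\psi_n(0)=0$ and $\nabla^2\psi_n(0)=I$. By lemma \ref{moments}, the derivatives of $\psi_n$ of each order are bounded on a fixed ball, uniformly in $n$. Consequently, as $h,h'\to0$:
\begin{enumerate}
\item[(a)] the moments of $Y$ of order at most four under $F_n(h)$ and under $F_n$ differ by $o(1)$, and $\I(F_n(h))=(1+o(1))\I_n$ as quadratic forms;
\item[(b)] $\KL(p_{F_n(h)}\Vert p_{F_n(h')})=(\frac12+o(1))|h-h'|^2$.
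\end{enumerate}
Put $\xi=\sqrt n\,\bar Y$ and fix $R>0$. We work on the event $|\xi|\le R$, whose complement has probability at most $N^2/R^2$.

\smallskip
1. \emph{Two reference parameters.} For large $n$, the equation $\nabla\psi_n(h^*)=\bar Y$ has a solution $h^*=\bar Y+O(1/n)$. The MLE $F^*=F_n(h^*)$ is the unique solution of $M(F^*)=\bar X$.

The matrix $\hat U^\top\bar X\hat V$ is fixed by conjugation with diagonal sign matrices. By uniqueness, so is $\hat U^\top F^*\hat V$. Thus $F^*=\hat U\diag(s^*)\hat V^\top$ for some $s^*\in\R^N$.

Let $F^\circ=\hat U\diag(s)\hat V^\top=F_n(h^\circ)$, which has the true singular values and the estimated frame. The trace inequality of \cite{mt} states that the inner product of two real matrices is at most the inner product of their vectors of signed singular values. Hence $\langle F_n,\bar X\rangle\le\langle F^\circ,\bar X\rangle$. Since $Z(F^\circ)=Z(F_n)$,
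\[
\KL(p_{F^*}\Vert p_{F^\circ})\le\KL(p_{F^*}\Vert p_{F_n})=O(1/n).
\]
The function $F\mapsto\KL(p_{F^*}\Vert p_F)$ is convex, so (b) forces $h^\circ=O(n^{-1/2})$.

Under $F^\circ$, with the frame held fixed, $\hat U^\top X\hat V$ has law $p_{\diag(s)}$. The sample covariance of $Y$ is $I+o_P(1)$. Therefore (a) gives
\begin{equation}\label{transfer}
\hat v_\alpha=(1+o_P(1))v_\alpha,\qquad\big|\I_n^{1/2}\big(\hat U\diag(H)\hat V^\top\big)\big|^2=(1+o(1))H^\top\Sigma H,
\end{equation}
uniformly in $H\in\R^N$. By continuity of signed singular values, we also have $\hat m-m\to0$.

\smallskip
2. \emph{Linearization.} Let
\[
\Delta=\sqrt n\big(\widehat{\Cov}(Y)-\nabla^2\psi_n(h^*)\big),
\]
where $\widehat{\Cov}$ is the sample covariance with divisor $n$. Let $r(Y)$ be the residual of $Y\otimes Y$ after linear regression on $(1,Y)$ under $F_n$. The regression coefficient of $Y$ is $\nabla^3\psi_n(0)$, so
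\[
\Delta=n^{-1/2}\sum_kr(Y_k)+o_P(1).
\]
By Lyapunov's central limit theorem, $(\xi,\Delta)$ converges in law along a subsequence to a centered Gaussian pair $(\xi_\infty,\Delta_\infty)$. Here $\xi_\infty$ is standard normal in $\R^{N\times N}$. The two components are independent, because $r(Y)$ is uncorrelated with $Y$.

Let $a_\alpha$ be the unit vector in the direction of $\I_n^{1/2}(\hat UE_\alpha\hat V^\top)$. The statistic $K_\alpha(\hat U^\top X\hat V)$ is an affine function of $\langle a_\alpha,Y\rangle$. Its sample mean is zero, so $\hat v_\alpha$ is its sample variance. Let $v_\alpha^*$ be its variance under $F^*$. Equation \eqref{plus} at $s^*$ gives
\[
\rho_\alpha:=\hat v_\alpha\,\alpha^\top s^*-\tfrac12\alpha^\top\hat m
=\tfrac12(\alpha^\top\hat m)\Big(\frac{\hat v_\alpha}{v^*_\alpha}-1\Big)
=\frac{\alpha^\top m}{2\sqrt n}\,\Delta(a_\alpha,a_\alpha)+o_P(n^{-1/2}).
\]

Let $W$ and $\hat W$ be the matrices with rows $v_\alpha\alpha^\top$ and $\hat v_\alpha\alpha^\top$. Then $\hat s-s^*=-\hat W^+\rho$, where $+$ denotes the pseudoinverse. The matrix $WB^{-1/2}$ is an isometry, so \eqref{transfer} gives $B^{1/2}(\hat W^+-W^+)=o_P(1)$. Also $\Sigma\preceq b_NB$. Writing $\hat F_n=F_n(\hat h)$, we conclude that
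\begin{equation}\label{linear}
\sqrt n\,\hat h=\xi+\mathcal L_{n,\xi}(\Delta)+o_P(1),
\end{equation}
where
\[
\mathcal L_{n,\xi}(\Delta)=-\I_n^{1/2}\big(\hat U\diag(W^+q(\Delta))\hat V^\top\big),\qquad q_\alpha(\Delta)=\tfrac12(\alpha^\top m)\,\Delta(a_\alpha,a_\alpha).
\]
The linear map $\mathcal L_{n,\xi}$ depends on the data only through $\xi$. For large $n$ its norm is bounded uniformly over $|\xi|\le R$.

\smallskip
3. \emph{The size of the correction.} Fix a value of $\xi$ with $|\xi|\leq R$. This fixes the frame and $F^\circ$. By \eqref{plus} and (a),
\[
\zeta_\alpha(\hat U^\top X\hat V)=\tfrac12(\alpha^\top m)(1+o(1))\langle a_\alpha,Y\rangle^2+(\text{an affine function of }Y).
\]
By (a) again, the covariance of $q(r(Y))$ under $F_n$ differs by $o(1)$ from the covariance, under $F^\circ$, of the residual of $\zeta$ after regression on $(1,Y)$. Theorem \ref{cov} bounds the latter by $2I$. Hence
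\[
\Cov q(\Delta_\infty)\preceq(2+o(1))I .
\]
Since $W^+(W^+)^\top=B^{-1}$, equation \eqref{transfer} yields, uniformly over $|\xi|\le R$,
\begin{equation}\label{excess}
\E|\mathcal L_{n,\xi}(\Delta_\infty)|^2\le(2+o(1))\tr(B^{-1}\Sigma)\le2b_N+o(1).
\end{equation}

\smallskip
4. \emph{Passage to the limit.} By (b) and \eqref{linear}, on $|\xi|\le R$,
\[
2n\KL(p_{F_n}\Vert p_{\hat F_n})=|\xi+\mathcal L_{n,\xi}(\Delta)|^2+o_P(1).
\]
The map $\xi\mapsto\mathcal L_{n,\xi}$ varies with $n$ and may be discontinuous, so replacing $(\xi,\Delta)$ by its limit requires an argument.

The truncated loss is Lipschitz in $\Delta$, uniformly in $n$ and $|\xi|\leq R$. By adding an arbitrarily small independent Gaussian perturbation to $\Delta$, we may assume for this replacement that the limit law has a bounded density.

The decomposition chosen in algorithm \ref{algo} is a fixed semialgebraic function of $\bar X$. The sets
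\[
\{(\xi,\Delta):|\xi|\le R,\ |\xi+\mathcal L_{n,\xi}(\Delta)|^2>u\},\qquad 0\leq u\leq t,
\]
are therefore semialgebraic, with complexity bounded in terms of $N$ alone. Their boundaries lie in algebraic hypersurfaces of bounded degree. Within a fixed ball, the $\varepsilon$-neighborhood of such a hypersurface has volume $O(\varepsilon)$, uniformly in its coefficients \cite{wongkew}.

Weak convergence is uniform over any class of sets for which the limit measure of the $\varepsilon$-neighborhoods of the boundaries tends to zero uniformly \cite{bt}. Integrating over $u\in[0,t]$, we may thus replace $(\xi,\Delta)$ by $(\xi_\infty,\Delta_\infty)$ with error $o(1)$.

Now drop the truncation. The cross term has mean zero, because $\Delta_\infty$ is centered and independent of $\xi_\infty$. By \eqref{excess},
\[
\limsup_{n\to\infty}\E_{F_n}\min\{2n\KL(p_{F_n}\Vert p_{\hat F_n}),t\}\le\frac{tN^2}{R^2}+N^2+2b_N .
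\]
Letting $R\to\infty$ proves the theorem.
\end{proof}

\end{document}
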